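# Policy Learning using Adaptive Takeover: Near-Expert Cost in Every Training Episode

Claude

*Autonomous unpublished manuscript*

**Abstract.** An imitation learner needs data from the states that its own mistakes lead to, and visiting those states makes training costly. Kahn et al. introduced PLATO, which collects data with an adaptive teacher, and bounded the excess cost of the learned policy linearly in the horizon $T$. Their theorem requires a teacher almost identical to the learner, and it does not bound the cost of training. We give a teacher for which the same bound holds, with high probability, for the learned policy and for the controller of every training episode. The result applies to any supervised learner. For a finite class $\Pi$ with approximation error $\epsilon$ and recovery cost $\delta$, all of these excess costs are $\widetilde O(\delta T\epsilon+T\log|\Pi|/N)$ after $N$ episodes. This rate is optimal up to logarithms even among algorithms that ignore safety. For deterministic policies, we also determine up to constants the minimax excess cost under any budget on the cost of training. Finally, we find the sharp threshold for the regularization weight of PLATO's own teacher.

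## I. Introduction

A policy that acts on raw observations can be trained by imitating an expert with access to the full state, such as a model-predictive controller. If the expert generates all the data, training is as safe as the expert, but a per-step error $\epsilon$ can become an excess cost of order $T^2\epsilon$ [2]. DAgger [3] reduces this to $\delta T\epsilon$, where $\delta$ is the cost of recovering from one mistake. It does so by executing partially trained policies, which can be arbitrarily bad.

PLATO [1] aims for both advantages with a teacher that balances the task cost against a KL divergence to the learner. Its main theorem states that

$$J(\pi)\le J(\pi^*)+\delta\sqrt{\epsilon_{\rm KL}}\,O(T)+O(1), \tag{1}$$

where $J$ is the expected total cost, $\pi^*$ is the expert, and $\epsilon_{\rm KL}$ bounds the KL training error of the learner $\pi$. The theorem assumes that the teacher is within KL divergence $O(T^{-2})$ of the learner at every state. By the chain rule and Pinsker's inequality, the costs of teacher and learner then differ by only $O(\sqrt T)$. So whenever the learner has excess cost of order $T$, the teacher does too. The evidence for safe training in [1] is experimental.

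We propose PLAT (Policy Learning using Adaptive Takeover). Its teacher follows the learner until the accumulated deviation from the expert would exceed an allowance, and then hands control to the expert. The allowance grows while the learner performs well, and it is reset when the learner is retrained.

We prove that PLAT satisfies (1) for the returned policy and for every teacher it runs, including those run while the learner is still bad (Theorem V.3). For finite classes, this costs only logarithmic factors in the number of episodes (Theorem V.5). We then determine how much training cost is needed for any given degree of compounding (Theorem VI.1). For PLATO's own teacher, we show that a per-step divergence of order $1/T$ already gives (1), and that the corresponding weight is sharp (Proposition VI.2).

## II. Related Work

The sharpest guarantees for imitation learning concern the final policy. Behavior cloning attains the rate $T\log|\Pi|/N$ for realizable deterministic experts, and interaction cannot improve this in the worst case [4]. Under misspecification, constant approximation factors are known for divergences between whole trajectories [5], [9]. The method of [9] clips the cumulative loss along a trajectory, as our analysis does, but executes the student in full. DAgger and its refinements [3], [6], [7], [8] exploit recoverability, and they also execute the learner without restriction.

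Another line of work lets the expert intervene. SafeDAgger [10] and EnsembleDAgger [11] switch on the current discrepancy, and DASH-OPD [12] switches on an accumulated discrepancy, so the idea of a takeover is not ours. Xue et al. [13] bound the cost of a gated behavior policy. The closest guarantee for the unassisted learner is that of AdapMen [14], which intervenes when the loss in expert value exceeds a threshold $p$. Its bound is $pT+\rho\epsilon T^2$, where $\rho$ is the frequency of intervention. This becomes nearly linear in $T$ under an additional tail assumption. We need no tail assumption.

Conservative exploration [15], [16] constrains performance relative to a baseline in bandits and tabular reinforcement learning. Our teacher shares its idea of earning the right to take risks. We also use weighted majority [17], the metric median of Nemirovski and Yudin [18], and the rule of returning the longest-surviving hypothesis [19]. To our knowledge, the guarantee for all teachers at the optimal rate and the minimax tradeoff with training cost are new.

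## III. Preliminaries and Overview

An episode has $T$ steps and starts from an independent draw of the initial state. At step $t$ the system is in state $x_t$, emits an observation $o_t$, receives an action $u_t$, and incurs a cost in $[0,1]$. A *policy* $\pi(\cdot|o_t)$ sees only observations. The expert $\pi^*(\cdot|x_t)$ sees the state, and it may be stochastic or suboptimal. A *controller* may use the entire history of states, observations and actions. We write $J^*=J(\pi^*)$.

As in [1], the state and the expert's action distribution are available during training, and the observation model is unknown. The *deviation* of a policy at step $t$ is

$$\Delta_t(\pi)=D_{\rm TV}\big(\pi(\cdot|o_t),\pi^*(\cdot|x_t)\big).$$

Let $Q_t(x,u)$ be the expected cost of playing $u$ and then following the expert. We assume that $Q_t(x,u)-Q_t(x,u')\le\delta$ for all $t,x,u,u'$, where $1\le\delta\le T$. This is the per-action form of recoverability used in the proofs of [1] and [3]. If a controller $\nu$ has action distribution $\nu_t$ at step $t$, the performance difference lemma [20] gives

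$$\begin{aligned}
J(\nu)-J^*&=\mathbb E_\nu\sum_{t=1}^T\big(\mathbb E_{u\sim\nu_t}Q_t(x_t,u)-\mathbb E_{u\sim\pi^*}Q_t(x_t,u)\big)\\
&\le\delta\,\mathbb E_\nu\sum_{t=1}^T D_{\rm TV}\big(\nu_t,\pi^*(\cdot|x_t)\big).
\end{aligned}\tag{2}$$

We want to bound $J(\hat\pi)$ for the returned policy $\hat\pi$, and $J(\mu)$ for each teacher $\mu$ that is run. The latter is the expected cost of that training episode given everything before it.

## IV. Policy Learning using Adaptive Takeover

A teacher cannot know in advance whether a new learner is good. It can, however, increase its exposure gradually. Doubling the allowance at most doubles the expected deviation, truncated at the allowance. A learner that has done well at one allowance can therefore be given a somewhat larger one.

### A. Algorithm Description

**Takeover teacher**: Given a policy $\pi$ and an allowance $a>0$, the teacher $\mu[\pi,a]$ samples $u_t$ from $\pi$ as long as $\Delta_1(\pi)+\dots+\Delta_t(\pi)\le a$. At the first step where this fails, it switches to $\pi^*$ before acting, and it keeps $\pi^*$ for the rest of the episode. It records the pairs $(x_t,o_t)$ up to and including that step, or all of them if no switch occurs.

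If iteration $i$ has run $n_i$ episodes and recorded the data $\mathcal D_i$, the error of a policy on these data is

$$\ell_i(\pi)=\frac1{n_iT}\sum_{(x,o)\in\mathcal D_i}D_{\rm TV}\big(\pi(\cdot|o),\pi^*(\cdot|x)\big).$$

> **Algorithm 1: PLAT**
>
> Input: a number of episodes $N$, a cap $K>0$, a parameter $\Lambda\ge1$, and a learner. Set $\eta=K\Lambda/N$.
>
> For $i=1,2,\dots$:
> 1. Obtain $\pi_i$ from the learner, given $\mathcal D_1,\dots,\mathcal D_{i-1}$. Set the tolerance $b_i=i\eta$.
> 2. For $j=1,2,\dots$:
>    - Run one episode of $\mu[\pi_i,a_{ij}]$ with $a_{ij}=\min\{K,\ b_ij/\Lambda\}$, and add its record to $\mathcal D_i$.
>    - If $N$ episodes have been run in total, stop and return the policy $\hat\pi$ of an iteration with the most episodes.
>    - If $T\ell_i(\pi_i)>b_i$, *reject* $\pi_i$ and begin the next iteration.

Let $F$ be the number of iterations. The first $F-1$ end in rejection. The algorithm does not need to know the error of the learner.

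**Training the learner's policy**: Any method may produce $\pi_i$, including neural network regression on the aggregated data. For a finite class $\Pi$ we also analyze the following *median learner*.

Each $\pi\in\Pi$ starts with weight 1. At an observation $o$, consider the closed total variation balls centered at the distributions $\pi(\cdot|o)$, $\pi\in\Pi$. Among those containing more than half of the weight, take one of smallest radius, and let $\pi_i(\cdot|o)$ be its center. When $\pi_i$ is rejected, *mark* every $\pi\in\Pi$ with $T\ell_i(\pi)>b_i/12$ and divide its weight by $e$.

### B. Relationship to previous work

Table I compares guarantees. A simple alternative to PLAT runs the learner for a whole episode with probability $p$ and the expert otherwise. Guaranteeing excess cost $\gamma$ for this teacher requires $p\le\gamma/T$. Learning from the remaining $pN$ episodes at the optimal rate then takes $N$ of order $(T/\gamma)^2\log|\Pi|$. PLAT needs $\widetilde O((T/\gamma)\log|\Pi|)$ episodes.

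| approach | worst teacher | returned policy |
|---|---|---|
| behavior cloning | $0$ | $T^2\epsilon+\Gamma$ |
| DAgger with exponential weights | $T$ | $\delta T\epsilon+\delta\Gamma$ |
| PLATO | $T$ | bound (1), with no sample size |
| **PLAT** | $\delta T\epsilon+\Gamma$ | $\delta T\epsilon+\Gamma$ |

*Table I: Excess cost up to constants and logarithms, with $\Gamma=T\log|\Pi|/N$. The first two rows are for deterministic experts.*

## V. Theoretical Analysis

Fix a policy $\pi$. Let $L=\sum_{t=1}^T\Delta_t(\pi)$ along an unassisted rollout of $\pi$, and define

$$g(a)=\mathbb E\min\{L,a\}.$$

Then $g(a)\le a$, the function $g$ is nondecreasing, and $g(a)/a$ is nonincreasing. This one function controls both the teacher and the learner.

**Lemma V.1.** *For every $a>0$,*

$$J(\mu[\pi,a])-J^*\le\delta g(a),\qquad J(\pi)-J^*\le\delta g(a)+T\,\frac{g(a)}a.$$

*Proof:* Couple the teacher's episode with an unassisted rollout so that they agree until the switch. The deviations of the steps on which the teacher follows $\pi$ sum to at most $\min\{L,a\}$, so (2) gives the first bound. The two episodes differ only if $L>a$, which has probability at most $g(a)/a$. Their costs differ by at most $T$. $\square$

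Now condition on the history at the start of an iteration and drop the index $i$. Its episodes can be coupled as above with independent unassisted rollouts, whose total deviations are $L_1,L_2,\dots$ The record of episode $l$ is a prefix of rollout $l$, and its recorded deviation is at least $\min\{L_l,a_l\}$. We analyze the iteration as if it continued until rejection, since the limit of $N$ episodes can only shorten it.

**Lemma V.2.** *The probability that the policy has not been rejected after $j$ episodes is at most*

$$\exp\Big(\frac j{a_j}\big(b-0.3\,g(a_j)\big)\Big).$$

*Proof:* For $l\le j$, the variables $Y_l=\min\{L_l,a_l\}/a_j$ are independent and lie in $[0,1]$. Survival implies $\sum_lY_l\le bj/a_j$. Since $(l/j)a_j\le a_l\le a_j$, we have $g(a_l)\ge(l/j)g(a_j)$. Hence $\sum_l\mathbb EY_l\ge jg(a_j)/(2a_j)$.

The inequality $e^{-y}\le1-0.6y$ on $[0,1]$ now gives $\mathbb E\exp(-\sum_lY_l)\le\exp(-0.3\,jg(a_j)/a_j)$. Apply Markov's inequality. $\square$

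For an integer $m\ge0$, define the learner's average error after $m$ burn-in iterations by

$$\epsilon_m=\frac1{F-m}\sum_{i=m+1}^F\ell_i(\pi_i),$$

with $\epsilon_m=0$ if $F\le m$. As in the proof of [1], each policy is evaluated on the states of the teachers adapted to it. We can now state the main theorem.

**Theorem V.3.** *Run PLAT with any learner. With probability at least $1-Ne^{-\Lambda}$, every teacher $\mu$ run in any iteration $i$, and the returned policy $\hat\pi$, satisfy*

$$J(\mu)-J^*\le8\delta b_i\le 8\delta b_F,\qquad J(\hat\pi)-J^*\le8\Big(\delta+\frac TK\Big)b_F. \tag{3}$$

*Moreover, $b_F\le2T\epsilon_m+(m+1)\eta$ for every $m$.*

*In particular, take $K=T/\delta$ and $\Lambda=\ln(N/\alpha)$ with $0<\alpha\le1/e$. With probability at least $1-\alpha$, the returned policy and all $N$ teachers satisfy, for every $m$,*

$$J\le J^*+32\,\delta T\epsilon_m+\frac{16(m+1)T\ln(N/\alpha)}N. \tag{4}$$

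*Proof:* We first show that, with conditional probability at least $1-e^{-\Lambda}$, every episode $j$ run in a given iteration has $g(a_j)\le8b$.

Let $j^*$ be the first index with $g(a_{j^*})>7b$. If there is none, the claim is immediate. Since $g(a_j)\le a_j\le bj$, we have $j^*\ge8$, and so

$$g(a_{j^*})\le\frac{a_{j^*}}{a_{j^*-1}}\,g(a_{j^*-1})\le\frac87\cdot7b=8b.$$

By Lemma V.2, the probability of running an episode after $j^*$ is at most $\exp(-bj^*/a_{j^*})\le e^{-\Lambda}$. This proves the claim.

There are at most $N$ iterations, so the claim holds for all of them with probability at least $1-Ne^{-\Lambda}$. On this event, Lemma V.1 gives the bound for the teachers.

The longest iteration $i$ has $n_i\ge N/F$. Let $a=\min\{K,b_in_i/\Lambda\}$ be its last allowance. Then $g(a)\le8b_i\le8b_F$, and

$$\frac{g(a)}a\le\frac{8b_i}a=8\max\Big\{\frac{b_i}K,\frac\Lambda{n_i}\Big\}\le8\max\Big\{\frac{b_F}K,\frac{\Lambda F}N\Big\}=\frac{8b_F}K.$$

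Lemma V.1 gives the bound for $\hat\pi$.

It remains to bound $b_F=\eta F$, which is immediate if $F\le m$. Otherwise, each rejected iteration has $T\ell_i(\pi_i)>i\eta$, so

$$(F-m)T\epsilon_m\ge\eta\sum_{i=m+1}^{F-1}i\ge\frac\eta2(F-m)(F-m-1).$$

Thus $b_F\le2T\epsilon_m+(m+1)\eta$. Substituting $K$ and $\Lambda$ gives (4). $\square$

To compare with PLATO, let $\epsilon_{\rm KL}$ be the same average as $\epsilon_m$, with KL divergence in place of total variation. The weights in this average sum to at most one, so the Pinsker and Cauchy–Schwarz inequalities give $\epsilon_m\le\sqrt{\epsilon_{\rm KL}/2}$. Once $N\ge(m+1)T\ln(N/\alpha)$, bound (4) therefore implies (1) for the returned policy and for every teacher.

This includes the teachers of the first $m$ iterations, about whose learners nothing is assumed. Only an average error is needed, whereas [1] assumes a bound at every training state. Since $b_i$ is known in advance, an operator can also stop before $8\delta b_i$ exceeds any chosen safety level.

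We next replace the learner's error by that of the best policy in a class.

**Lemma V.4.** *Suppose the median learner makes $n$ weight updates. Then every $\pi\in\Pi$ has been marked at least $n/5-\ln|\Pi|$ times.*

*Proof:* Normalize the weights in iteration $i$, and fix a recorded pair at which $\pi_i$ has deviation $D>0$. We claim that policies of total weight at least $1/2$ have deviation at least $D/3$ there.

Otherwise, the policies with deviation below $D/3$ form a set $G$ of weight more than $1/2$. Their action distributions have pairwise distances below $2D/3$, so the selected ball has radius below $2D/3$. This ball also has weight more than $1/2$, so it meets $G$. The triangle inequality then gives $D<2D/3+D/3$, a contradiction.

Suppose $\pi_i$ is rejected. Let $Y(\pi)$ be the fraction of the total deviation of $\pi_i$ on $\mathcal D_i$ that comes from pairs where $\pi$ deviates at least one third as much. Then $0\le Y\le1$, and by the claim its weighted mean is at least $1/2$. So $Y\ge1/4$ on weight at least $1/3$. These policies have $\ell_i(\pi)\ge\ell_i(\pi_i)/12$ and are marked.

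Each update therefore multiplies the total weight by at most $1-(1-e^{-1})/3\le e^{-1/5}$. After $n$ updates, no weight exceeds $|\Pi|e^{-n/5}$. $\square$

We say that $\Pi$ has *approximation error* at most $\epsilon$ if some $\pi^\circ\in\Pi$ satisfies $\mathbb E_\nu\sum_t\Delta_t(\pi^\circ)\le T\epsilon$ for every controller $\nu$. This holds, for example, if at each state the deviation of $\pi^\circ$ has mean at most $\epsilon$ over the observation noise.

**Theorem V.5.** *Run PLAT with the median learner.*

*(a) Let $\hat\epsilon=\min_{\pi\in\Pi}\frac1F\sum_{i=1}^F\ell_i(\pi)$ be the least training error on the aggregated data. Then always*

$$b_F\le1200\,T\hat\epsilon+(2+10\ln|\Pi|)\eta.$$

*(b) If $\Pi$ has approximation error at most $\epsilon$, then for every $y>0$, with probability at least $1-e^{-y}$,*

$$b_F\le2400\,T\epsilon+(1+10\ln|\Pi|+10y)\eta.$$

*In particular, with $K$ and $\Lambda$ as in (4) and with probability at least $1-2\alpha$, the returned policy and all $N$ teachers satisfy*

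$$J\le J^*+O\Big(\delta T\epsilon+\frac{T\ln(|\Pi|/\alpha)\ln(N/\alpha)}N\Big). \tag{5}$$

*By (a), this also holds with $\hat\epsilon$ in place of $\epsilon$, with no assumption on $\Pi$.*

*Proof:* (a) The minimizing policy receives at most $F/10$ marks in iterations $i\le F/10$. Each later mark requires $\ell_i(\pi)>\eta F/(120T)$, so there are at most $120T\hat\epsilon/\eta$ of them. Lemma V.4 gives

$$\frac{F-1}5-\ln|\Pi|\le\frac F{10}+\frac{120T\hat\epsilon}\eta,$$

which rearranges to the claim.

(b) Condition on the start of iteration $i$. Let $Z_l$ be the total deviation of $\pi^\circ$ along the $l$-th unassisted rollout of $\pi_i$. The $Z_l$ are i.i.d. and nonnegative, with mean at most $T\epsilon$. Their running averages form a reversed martingale, so Doob's maximal inequality gives

$$\Pr(\pi^\circ\text{ is marked})\le\Pr\Big(\sup_j\frac1j\sum_{l\le j}Z_l>\frac{b_i}{12}\Big)\le\frac{12T\epsilon}{b_i}.$$

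This is at most $1/20$ when $i\ge i_0:=240T\epsilon/\eta$. Let $P_n$ count the marks of $\pi^\circ$ in the first $n$ iterations. Successive conditioning gives

$$\mathbb Ee^{P_n}\le e^{i_0}\big(1+(e-1)/20\big)^n\le e^{i_0+n/10}.$$

If $F>n$, then $P_n\ge n/5-\ln|\Pi|$ by Lemma V.4. Hence $\Pr(F>n)\le|\Pi|e^{i_0-n/10}$. Take $n=\lceil10(i_0+\ln|\Pi|+y)\rceil$.

Finally, (5) follows from (3) with $y=\ln(1/\alpha)$. $\square$

These proofs use recoverability only through (2). Total variation can thus be replaced by any metric for which (2) holds. For deterministic policies with continuous actions, Euclidean distance works when $Q_t$ is $\delta$-Lipschitz in the action.

## VI. Optimality and Worst-Case Examples

**The price of safe training**: Let the expert and the policies in $\Pi$ be deterministic. An algorithm *respects the budget* $(N,k,S)$ if:

- it runs $N$ complete episodes;
- it executes at most $k$ non-expert actions in each of them;
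- its expected total training cost is at most $NJ^*+S$.

Here $k\ge0$ is an integer and $S\ge0$. Taking $k=T$ and $S=NT$ removes the safety constraints. For an integer $d\ge1$, put

$$\kappa=\min\Big\{k,\frac S{\delta d}\Big\},\qquad R=\min\Big\{T,\ \ \delta T\epsilon+\frac{T^2\epsilon}{1+\kappa}+\frac{Td}N\Big\}.$$

**Theorem VI.1.** *Let $T\ge4$, $1\le\delta\le T$ and $0\le\epsilon\le1$. The minimax expected excess cost is of order $R$, with universal constants, in the following sense.*

*(a) Given these parameters, there is an algorithm that respects the budget and has $\mathbb EJ(\hat\pi)-J^*=O(R)$ whenever $|\Pi|\le2^d$ and the approximation error is at most $\epsilon$.*

*(b) There are a system with recovery cost at most $\delta$, an optimal expert, a class of size $2^d$, and a family of observation models, each with approximation error at most $\epsilon$, such that every algorithm respecting the budget has $\mathbb EJ(\hat\pi)-J^*=\Omega(R)$ for some observation model. This holds even if the algorithm knows the dynamics, the costs and the expert, and may return any function of the history of observations and actions.*

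*Proof of (a):* Run PLAT with the median learner for $n\le N$ episodes, with $\Lambda=1$ and $K\le T/\delta$, so that $\eta=K/n$. Return the policy $\pi_i$ of a uniformly random episode. Use the expert in the other $N-n$ episodes. Integrating Theorem V.5(b) gives

$$\mathbb Eb_F=O(T\epsilon+Kd/n).$$

Let $\rho_i=g(K)/K\le1$ for the policy $\pi_i$. Lemma V.1 gives $J(\pi_i)-J^*\le2T\rho_i$. If $\rho_i<5b_i/K$, then $\rho_i\le5F/n$.

If instead $\rho_i\ge5b_i/K$, we use $b_ij/a_{ij}\le1+b_ij/K$ and $g(a_{ij})/a_{ij}\ge\rho_i$ in Lemma V.2. The probability of surviving $j$ episodes is then at most $e^{1-j\rho_i/10}$. Summing over $j$ gives $\rho_i\,\mathbb E[n_i\mid\text{past}]\le1+10e<29$.

The two cases together give $\mathbb E\sum_in_i\rho_i\le34\,\mathbb EF$. Hence

$$\mathbb EJ(\hat\pi)-J^*\le\frac{68T\,\mathbb EF}n=\frac{68T}K\,\mathbb Eb_F=O\Big(\frac{T^2\epsilon}K+\frac{Td}n\Big). \tag{6}$$

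In iteration $i$, the first $n_i-1$ episodes record total deviation at most $b_i(n_i-1)$. The last one executes deviation at most $b_in_i$. By (2), the expected total excess cost of training is therefore at most

$$2\delta n\,\mathbb Eb_F\le C\delta(T\epsilon n+Kd)$$

for a universal constant $C\ge1$. All deviations are 0 or 1, so each episode contains at most $K$ non-expert actions.

If $\kappa<2C$, take $K=1/2$ and $n=N$. Only expert actions are executed, and (6) gives the result. Otherwise take

$$K=\min\Big\{\frac T\delta,\frac\kappa{2C}\Big\},\qquad n=\min\Big\{N,\Big\lfloor\frac S{2C\delta T\epsilon}\Big\rfloor\Big\},$$

with $n=N$ if $\epsilon=0$. This respects the budget. If $n\ge1$, then $Td/n\le Td/N+4CT^2\epsilon/\kappa$, and (6) gives the result. If $n=0$, then $T\epsilon>\kappa/(2C)$. In that case $R=\Omega(T)$ and any policy suffices. $\square$

*Proof of (b):* We use the familiar devices of a costly region reached by mistakes [2] and of unvisited states [6], and add a counter that sets the price of a visit. Put

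$$h=\lfloor T/2\rfloor,\qquad\delta'=\min\{\delta,h/2\},\qquad\bar M=\lfloor h/(2\delta')\rfloor\ge1.$$

Then $h\ge T/3$, $\delta'\ge\delta/6$ and $h/4\le\delta'\bar M\le h/2$.

The system has actions $\{0,1\}$. Its parameters are an integer $0\le M\le\bar M$ and probabilities $p,q$ with $pM\le T\epsilon$. With probability $1-p$, the episode is spent in a cost-free idle state. Otherwise it has two phases.

1. In each of the first $h$ steps, the state contains a fresh uniform bit, which is the expert's action. The observation is that bit, flipped independently with probability $M/h\le1/2$. An unobserved counter $r$ counts wrong actions and saturates at $M$. These steps cost nothing.
2. Each of the next $h$ steps costs $\delta'r/h$. If $r=M$, then with probability $q$ the whole phase is spent in a *room* $(l,s)$, drawn uniformly from $\{1,\dots,d\}\times\{0,1\}$. There the expert plays $s$, and the other action costs an extra $1/2$. The observation is $(l,s\oplus z_l)$, where $z\in\{0,1\}^d$ is unknown.

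In all other states the observation is blank and the expert plays 0. If $T$ is odd, the last step is free. Costs lie in $[0,1]$, the expert is optimal with $J^*=0$, and the recovery cost is at most $\delta'$.

Let $\Pi=\{\pi_z\}$. The policy $\pi_z$ copies the observed bit in the first phase, plays $y\oplus z_l$ on observing $(l,y)$, and plays 0 on a blank. Under any controller, the correct $\pi_z$ has expected total deviation $pM\le T\epsilon$.

Draw $z$ uniformly, and let $v$ be the expected number of training episodes that enter a room. Given the training record, the bits $z_l$ of unvisited indices remain uniform. In such a room the observations are independent of $s$, so the returned policy pays an expected extra cost of $h/4$. The expected fraction of unvisited indices is at least $1-v/d$.

In the first phase, any rule based on observations errs with conditional probability at least $M/h$ at every step. Its number of errors thus stochastically dominates $\mathrm{Bin}(h,M/h)$. A binomial distribution with integer mean has that mean as its median [21]. So the counter reaches $M$ with probability at least $1/2$, and

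$$\mathbb EJ(\hat\pi)\ge\frac p2\Big(\delta'M+\frac{qh}4\Big(1-\frac vd\Big)\Big). \tag{7}$$

The budget restricts $v$ in three ways. First, $v\le qN$. Second, $v=0$ if $M>k$. Third, $v\le qS/(\delta'M)$ for $M\ge1$, because an episode with $r=M$ costs at least $\delta'M$.

Taking $M=0$, $p=1$ and $q=\min\{1,d/(2N)\}$ in (7) gives $\Omega(\min\{T,Td/N\})$. This finishes the case $\epsilon=0$. For $\epsilon>0$, set $p=\min\{1,T\epsilon/M\}$ and make three further choices.

- Take $M=\bar M$ and $q=0$. Then (7) is $\Omega(\min\{T,\delta T\epsilon\})$. If $T\epsilon\ge\bar M$, it is $\Omega(T)$ and the proof is complete, so assume $T\epsilon<\bar M$.
- If $k<\bar M$, take $M=k+1$ and $q=1$. Then $v=0$, and (7) is $\Omega(\min\{T,T^2\epsilon/(1+k)\})$. If $k\ge\bar M$, then $T^2\epsilon/(1+k)\le12\delta T\epsilon$, which the preceding choice covers.
- Take $M=\lceil T\epsilon\rceil$ and $q=\min\{1,\delta'Md/(2S)\}$, with $q=1$ if $S=0$. Then $v\le d/2$, so (7) is at least $pqh/16$. Here $pq\ge\min\{1/2,\ T\epsilon,\ T\epsilon\delta'd/(2S)\}$. This gives $\Omega(\min\{T,\ T^2\epsilon/(1+S/(\delta d))\})$.

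The largest of these four bounds is $\Omega(R)$. It holds on average over $z$, and hence for some $z$. $\square$

The rate $R$ moves from the $T^2\epsilon$ of behavior cloning at $\kappa=0$ to the $\delta T\epsilon$ of DAgger at $\kappa=T/\delta$. Its first and last terms persist without safety constraints, so (5) is optimal for the returned policy up to logarithms.

The bound on the teachers is optimal as well. Suppose $\epsilon>0$, and that $\delta\epsilon$ and $\delta/T$ are sufficiently small. Reaching excess cost $O(\delta T\epsilon)$ then requires $N=\Omega(d/(\delta\epsilon))$ and $S=\Omega(Td)$. An algorithm using this minimal order of episodes must therefore pay $\Omega(\delta T\epsilon)$ per training episode on average.

**The KL-regularized teacher**: With cost-to-go $Q_t$ and weight $\lambda>0$, the exact minimizer of PLATO's teacher objective is

$$\mu_\lambda(u|x,o)\propto\pi(u|o)\,e^{-Q_t(x,u)/\lambda}.$$

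Here let $\epsilon_{\rm KL}=\frac1T\mathbb E_{\mu_\lambda}\sum_tD_{\rm KL}(\pi(\cdot|o_t)\,\|\,\pi^*(\cdot|x_t))$.

**Proposition VI.2.** *For every $\lambda>0$,*

$$J(\pi)-J^*\le e^{T\delta^2/(8\lambda^2)}\,\delta T\sqrt{\epsilon_{\rm KL}/2}.$$

*For $\delta=1$ and even $T$, there is a system with two learners as follows. The first has $J(\pi)-J^*\ge T/8$ and $\epsilon_{\rm KL}\le\cosh(1/(2\lambda))^{-T/2}$. The second has $J(\mu_\lambda)-J^*=T/2$ for every $\lambda$.*

*Proof:* Let $\Xi=\prod_t\pi(u_t|o_t)/\mu_\lambda(u_t|x_t,o_t)$. Under $\mu_\lambda$, each factor has conditional second moment $\mathbb E_\pi e^{Q_t/\lambda}\cdot\mathbb E_\pi e^{-Q_t/\lambda}$. By Hoeffding's lemma this is at most $e^{\delta^2/(4\lambda^2)}$. The Cauchy–Schwarz and Pinsker inequalities give

$$\mathbb E_\pi\sum_t\Delta_t(\pi)\le\big(\mathbb E_{\mu_\lambda}\Xi^2\big)^{1/2}\Big(T\,\mathbb E_{\mu_\lambda}\sum_t\Delta_t(\pi)^2\Big)^{1/2}\le e^{T\delta^2/(8\lambda^2)}\,T\sqrt{\epsilon_{\rm KL}/2}.$$

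Now apply (2).

For the examples, let action $u\in\{0,1\}$ cost $u$, and let the expert be uniform. The state is fully observed and contains the time and the number $B$ of ones played in the first $T/2$ steps.

The first learner is uniform, except that it plays 1 throughout the second half if $B\ge T/4$. This event has probability at least $1/2$, so its excess cost is at least $T/8$. On the first half, the likelihood ratio of teacher to learner is $e^{-(B-T/4)/\lambda}\cosh(1/(2\lambda))^{-T/2}$. Thus the event has probability at most $\cosh(1/(2\lambda))^{-T/2}$ under the teacher. The KL error is at most $\ln2$ per step on this event and zero elsewhere.

The second learner always plays 1, and then so does $\mu_\lambda$. $\square$

So $\lambda=\delta\sqrt T$ suffices for (1). At this weight the teacher's per-step KL divergence from the learner can be of order $1/T$, rather than $1/T^2$. For $\delta=1$ and $\lambda=o(\sqrt T)$, the first example has $\epsilon_{\rm KL}\to0$, and (1) fails. By the second example, no weight protects training from a bad learner.

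## VII. Discussion

An adaptive takeover extends the guarantee of PLATO and DAgger to every training episode. It works with any learner, and for finite classes it loses only logarithmic factors in sample size. Some training cost is unavoidable, and Theorem VI.1 gives the order of the tradeoff between that cost and compounding error.

The results have limits. Safety here means near-expert expected cost in each episode, which does not exclude every rare accident. Episodes start independently, so continuous operation without resets is not covered. The median learner enumerates $\Pi$ and may return a policy outside it, so Theorems V.5 and VI.1 are statistical rather than computational. We have not optimized constants or run experiments. It remains open whether the factor $\ln(N/\alpha)$ in (5) is needed when all teachers must be safe at once.
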